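# A short proof of the asymptotic theory for cross-fitting and quadratic inference functions in stepped-wedge designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu and Wang (2026a) estimate treatment effects in stepped-wedge trials by combining cross-fitted outcome predictions with quadratic inference functions (QIF). Their two main theorems give asymptotically valid Wald inference, the optimal covariate adjustment, and the monotonicity of precision in the number of correlation bases. We give a short, self-contained proof of all these conclusions. One centering identity handles every treatment-effect structure, model misspecification and cross-fitting. One trace inequality gives the root-$I$ rate of the global QIF minimizer, where $I$ is the number of clusters, without compactness, uniform convergence or a preliminary consistency proof. Small examples show that the hypotheses as first printed need repair, and we identify the exact condition under which the working-independence estimator is consistent.

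**Keywords:** Continuous updating, covariate adjustment, cross-fitting, informative cluster size, staggered roll-out.

## 1 Introduction

A stepped-wedge trial randomizes the time at which each cluster starts treatment. Its analysis has to allow for time trends, within-cluster correlation, and effects that change with exposure or calendar time. The usual tool is a linear mixed model (Hussey and Hughes, 2007), whose behavior under misspecification was studied by Wang et al. (2024). Hughes et al. (2020) instead obtained robust inference from the randomization itself.

Recently, Lyu and Wang (2026a) combined machine-learning adjustment with the QIF of Qu et al. (2000). Their proof of Theorem 1 identifies the target separately for different effect structures and uses a Taylor expansion in the nuisance function. Their proof of Theorem 2 restricts the parameter to a compact set and replaces the minimization by an estimating equation. It then uses stochastic equicontinuity, a general consistency theorem and a block-matrix inversion. A revision (Lyu and Wang, 2026b) amends the hypotheses and adds a joint optimality corollary. We have seen the statements of that revision but not its supplement. Related estimators are treated by Yu (2026), with parametric nuisance models and bounded cluster sizes, and by Wang et al. (2025), with many weak moment conditions.

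In this article, we derive both theorems and the corollary from three elementary facts, the law of large numbers and the central limit theorem. The main saving concerns QIF. The size of the summed score is controlled by the objective and the trace of the weight matrix. Because the score is affine in the parameter, this gives an inequality for the estimation error that can be solved directly.

Several ingredients are borrowed. Centering the treatment goes back at least to Robins et al. (1992). Conditioning on the training folds is the method of Zheng and van der Laan (2011), Wager et al. (2016) and Chernozhukov et al. (2018). Newey and Smith (2004) bound sample moments through the objective at the true value, on a compact parameter set. The comparison with the minimizer of a limiting quadratic follows Pakes and Pollard (1989). The ordering of covariance matrices is the principle of Hansen (1982), and the orthogonal decomposition for the optimal adjustment is that of Lyu and Wang (2026a).

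Section 2 shows why the original hypotheses must be amended. Sections 3 and 4 fix the setting, Section 5 states the theorems, Section 6 works out the examples, and Section 7 comments on scope. The Supplementary Material contains the complete proofs.

## 2 Motivating examples

The following one-period trials satisfy the printed hypotheses of Lyu and Wang (2026a), and each violates one of the conclusions. Here $D$ indicates treatment and $N$ is the cluster size. Individual $k$ has covariate $X_k$ and potential outcomes $Y_k(0),Y_k(1)$. The *exchangeable* matrix has ones on the diagonal and $1/2$ elsewhere.

### 2.1 An effect that depends on cluster size

Let $P(D=1)=1/2$, let $N$ be uniform on $\{1,2\}$, and put $Y_k(0)=0$, $Y_k(1)=N$. Use no adjustment. Either observe each individual independently with probability $1/2$ and use working independence, or observe everyone and use the exchangeable matrix. The estimand is $3/2$, but both estimators converge to $8/5$.

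### 2.2 A neighbor's covariate

Let $P(D=1)=1/3$ and $N=2$, with everyone observed. Take independent signs $X_1,X_2,\zeta_1,\zeta_2$ with $EX_k=0$ and $E\zeta_k=-1/2$. Put $Y_k(1)=X_{3-k}$ and $Y_k(0)=\zeta_kX_{3-k}$. The partial linear model holds and each outcome is independent of $(X_1,X_2)$. Yet the true regression function is not the best adjustment.

### 2.3 A heavy-tailed adjustment

Let $P(D=1)=1/2$ and $P(N>n)\sim n^{-5}$, with everyone observed, zero outcomes and $X_k=1/N$. Either adjust by the integrable function $N^3$ under working independence, or by the square-integrable function $N^2$ with the exchangeable matrix. In neither case is the Wald statistic asymptotically standard normal.

## 3 Definition and assumptions

There are $I$ clusters and $J$ analyzed periods. Cluster $i$ has $N_i\ge1$ members and starts treatment at time $Z_i$, possibly $+\infty$. Member $k$ has a record $V_{ik}$ consisting of covariates $X_{ik}$ and potential outcomes $Y_{ijk}(z)$, $0\le z\le j\le J$. The outcome $Y_{ijk}$ is $Y_{ijk}(Z_i)$ if $Z_i\le j$, and $Y_{ijk}(0)$ otherwise. It is observed when $S_{ijk}=1$. Write $S_i=(S_{ijk})_{j,k}$, $N_{ij}=\sum_kS_{ijk}$ and $V_i=(V_{ik})_k$.

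**Assumption 1 (Superpopulation).** The tuples $(Z_i,N_i,S_i,V_i)$ are i.i.d., and each $Y_{ij1}(z)$ has a finite second moment. Given $N_i$, the records $V_{i1},\dots,V_{iN_i}$ have a common marginal law.

**Assumption 2 (Randomization).** $Z_i$ is independent of $(N_i,S_i,V_i)$.

**Assumption 3 (Non-informative sampling).** Given $N_i$, the pattern $S_i$ is independent of $(Z_i,V_i)$.

These are the assumptions of Lyu and Wang (2026a), with second moments replacing fourth. Under them, the cluster-average effect of $d$ periods of exposure at period $j$ is $\Delta_j(d)=E\{Y_{ij1}(j-d+1)-Y_{ij1}(0)\}$.

An effect structure equates each $\Delta_j(d)$ with one coordinate of a vector $\Delta\in\mathbb R^p$. The constant structure has a single coordinate. The duration-specific, period-specific and saturated structures have one for each $d$, each $j$ and each $(j,d)$, respectively. Under the last two, a final period without controls is not counted among the $J$ analyzed periods.

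Let $D_{ij}$ be the unit vector marking the coordinate in force for cluster $i$ at period $j$, with $D_{ij}=0$ if $Z_i>j$. Put $\tilde D_{ij}=D_{ij}-ED_{ij}$. By Assumption 2, all four structures give
$$E\{Y_{ij1}-Y_{ij1}(0)\mid Z_i\}=D_{ij}^\top\Delta. \tag{1}$$
We assume throughout that the chosen structure is correct.

## 4 Estimators

### 4.1 Cross-fitted covariate adjustment

Split the clusters, independently of the data, into a fixed number of folds $B_1,\dots,B_M$. We treat the split as given. The prediction functions $\hat g^{(m)}=(\hat g^{(m)}_j)_j$ are computed from the clusters outside $B_m$, possibly with independent auxiliary randomness.

Stack $Y_{ijk}$, $g_j(X_{ik})$ and $\tilde D_{ij}^\top$ over $(j,k)$ to form $\mathbf Y_i$, $\mathbf G_i(g)$ and $\tilde{\mathbf D}_i$. The matrix $\mathbf S_i$ keeps the observed entries and multiplies those of period $j$ by $N_{ij}^{-1/2}$. The basis matrices $\mathbf Q_{i1},\dots,\mathbf Q_{iL}$ are fixed functions of $(N_i,S_i)$.

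Let $\mathbf H_i$ stack the blocks $\tilde{\mathbf D}_i^\top\mathbf S_i^\top\mathbf Q_{il}\mathbf S_i$ for $l=1,\dots,L$. Rows that are fixed linear combinations of the remaining rows may be deleted. Define
$$\psi_i(\beta,g)=\mathbf H_i\{\mathbf Y_i-\tilde{\mathbf D}_i\beta-\mathbf G_i(g)\},\qquad A_i=\mathbf H_i\tilde{\mathbf D}_i .$$
Write $\hat\psi_i(\beta)=\psi_i(\beta,\hat g^{(m)})$ for $i\in B_m$, and
$$U(\beta)=\frac1{\sqrt I}\sum_i\hat\psi_i(\beta),\qquad C(\beta)=\frac1I\sum_i\hat\psi_i(\beta)\hat\psi_i(\beta)^\top,\qquad \bar A=\frac1I\sum_iA_i .$$

For $L=1$, the estimator $\hat\beta$ solves $U(\beta)=0$, and
$$\widehat{\mathrm{Var}}(\hat\beta)=I^{-1}\bar A^{-1}C(\hat\beta)\bar A^{-\top}.$$
Working independence is the case $\mathbf Q_{i1}=\mathbf I$, in which $\hat\beta$ is the weighted least-squares estimator of Lyu and Wang.

### 4.2 Correlation modeling with QIF

For general $L$, let $\hat\beta_{\rm QIF}$ be any measurable choice of a minimizer, over all of $\mathbb R^p$, of
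$$T(\beta)=U(\beta)^\top C(\beta)^{+}U(\beta).$$
The Moore–Penrose inverse $C^+$ is the ordinary inverse whenever that exists. The variance estimator is
$$\widehat{\mathrm{Var}}(\hat\beta_{\rm QIF})=I^{-1}\{\bar A^\top C(\hat\beta_{\rm QIF})^{-1}\bar A\}^{-1}.$$

## 5 Asymptotic results

Limits are taken as $I\to\infty$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the positive semidefinite order. Let $\kappa_i=\max\{1,\|\mathbf Q_{i1}\|,\dots,\|\mathbf Q_{iL}\|\}$. Call a nonrandom $g$ *admissible* if $E\{\kappa_i^2g_j(X_{i1})^2\}<\infty$ for every $j$.

**Assumption 4 (Nuisance convergence).** $E[\kappa_i^2\{1+Y_{ij1}(z)^2\}]<\infty$ for all $j,z$. For some admissible $\underline g$, all $j,m$ and $i\in B_m$,
$$E\big[\kappa_i^2\{\hat g^{(m)}_j(X_{i1})-\underline g_j(X_{i1})\}^2\big]\to0 .$$

For bounded $\kappa_i$, and so always under working independence, this is ordinary mean-square convergence to a square-integrable limit. The limit may be misspecified and no rate is required. For unbounded $\kappa_i$, Section 2.3 shows that the unweighted condition is insufficient.

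Let $\mathbf b_i$ have $(j,k)$ entry $b_{ij}=E\{Y_{ij1}-Y_{ij1}(0)\mid Z_i,N_i\}-D_{ij}^\top\Delta$.

**Assumption 5 (No bias from cluster size).** The vector $\eta=E(\mathbf H_i\mathbf b_i)$ is zero.

Either of the following conditions is sufficient.

- *The mean effects do not vary with $N_i$.* Then $\mathbf b_i=0$. This covers fixed cluster sizes and individual randomization, and is the condition added for QIF by Lyu and Wang (2026b).
- *Working independence is used, and $P(N_{ij}>0\mid N_i)$ does not depend on $N_i$.* Then $\mathbf H_i\mathbf b_i=\sum_j1\{N_{ij}>0\}\tilde D_{ij}b_{ij}$. Each indicator is independent of $(Z_i,N_i)$, and $E(b_{ij}\mid Z_i)=0$ by (1), so $\eta=0$. The original proof tacitly takes this probability to be one.

The optimality statements concern $g_{0j}(x)=E(Y_{ij1}\mid X_{i1}=x)$. They assume that, for some $\beta$ and all $j,k,k'$ (including $k=k'$),
$$E(Y_{ijk}\mid Z_i,N_i,X_{ik},X_{ik'})=\tilde D_{ij}^\top\beta+g_{0j}(X_{ik}). \tag{2}$$
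This is the hypothesis of the revision. It holds if the partial linear model for $E(Y_{ijk}\mid Z_i,X_{ik})$ is correct, $N_i$ is a covariate (the convention of the original proof), and $Y_{ijk}$ is independent of $X_{ik'}$ given $(Z_i,X_{ik})$. Section 2.2 shows that $Z_i$ cannot be omitted from this conditioning.

Put $A=EA_i$ and $\Omega(g)=E\{\psi_i(\Delta,g)\psi_i(\Delta,g)^\top\}$. The rank conditions below concern matrices that the original proofs also invert.

**Theorem 1.** *Let $L=1$, let Assumptions 1–4 hold, and let $A$ be invertible. Put $\Sigma(g)=A^{-1}\Omega(g)A^{-\top}$. Under each of the four effect structures:*

*(a) If Assumption 5 holds, then $\sqrt I(\hat\beta-\Delta)\xrightarrow{d}N\{0,\Sigma(\underline g)\}$ and $I\,\widehat{\mathrm{Var}}(\hat\beta)\xrightarrow{p}\Sigma(\underline g)$. Hence, for nonsingular $\Omega(\underline g)$,*
$$\widehat{\mathrm{Var}}(\hat\beta)^{-1/2}(\hat\beta-\Delta)\xrightarrow{d}N(0,\mathbf I).$$

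*(b) If Assumption 5 fails, then $\hat\beta\xrightarrow{p}\Delta+A^{-1}\eta\ne\Delta$, while $\widehat{\mathrm{Var}}(\hat\beta)\xrightarrow{p}0$.*

*(c) If (2) holds, then $\Sigma(g_0)\preceq\Sigma(g)$ for every admissible $g$.*

Part (b) shows that Assumption 5 is necessary for part (a), so it costs no generality there.

**Theorem 2.** *Let Assumptions 1–5 hold, let $A$ have full column rank, and let $\Omega(\underline g)$ be nonsingular. Put $\Sigma(g)=\{A^\top\Omega(g)^{-1}A\}^{-1}$. Under each of the four effect structures:*

*(a) $T$ attains its minimum with probability tending to one. Moreover, $\sqrt I(\hat\beta_{\rm QIF}-\Delta)\xrightarrow{d}N\{0,\Sigma(\underline g)\}$ and $I\,\widehat{\mathrm{Var}}(\hat\beta_{\rm QIF})\xrightarrow{p}\Sigma(\underline g)$. Hence*
$$\widehat{\mathrm{Var}}(\hat\beta_{\rm QIF})^{-1/2}(\hat\beta_{\rm QIF}-\Delta)\xrightarrow{d}N(0,\mathbf I).$$

*(b) Of two nested collections of basis matrices satisfying these hypotheses, the larger has the smaller or equal $\Sigma(\underline g)$.*

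*(c) If (2) holds and $\Omega(g_0)$ is nonsingular, then $\Sigma(g_0)\preceq\Sigma(g)$ for every admissible $g$.*

**Remark 1.** The two formulas for $\Sigma$ agree when $L=1$. By (b), a QIF that includes the identity basis is therefore asymptotically at least as precise as working independence. Parts (b) and (c) together give Corollary 1 of Lyu and Wang (2026b).

## 6 Application to the examples

In every example, $\psi=\omega\tilde D(\bar Y-\tilde D\beta-\bar g)$, where bars denote averages over observed members. The weight $\omega$ indicates a nonempty cluster under working independence, and equals $(1+N)/2$ for the exchangeable matrix. With a single basis matrix, the QIF estimator equals $\hat\beta$.

In Section 2.1, the law of large numbers gives $\hat\beta\to E(\omega N)/E\omega$. For $N=1,2$, the values of $E(\omega\mid N)$ are $(1/2,3/4)$ in the first case and $(1,3/2)$ in the second. Both give $8/5$.

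In Section 2.2, $Y_k$ is a sign with $E(Y_k\mid X_1,X_2)=(\tfrac13-\tfrac23\cdot\tfrac12)X_{3-k}=0$, so it is independent of $(X_1,X_2)$. Also $E(Y_k\mid D,X_k)=0$, so the partial linear model holds with $\Delta=0$ and $g_0=0$. For $g(x)=\theta x$,
$$\Omega(g)=\frac4{27}\cdot\frac{(1-\theta)^2}2+\frac2{27}\cdot\frac{1+\theta+\theta^2}2=\frac{1-\theta+\theta^2}9 .$$
This is smaller at $\theta=1/2$ than at $\theta=0$.

In Section 2.3, the scores $\psi_i$ at $\Delta=0$ are symmetric with tail index $5/3$. Thus $\hat\beta\to0$ and $I^{-1}\sum_i\psi_i^2\to\infty$, while $EA_i^2<\infty$. The Wald statistic is therefore $\{1+o_p(1)\}\sum_i\psi_i/(\sum_i\psi_i^2)^{1/2}$. Giné et al. (1997) proved that such a self-normalized i.i.d. sum tends to $N(0,1)$ if and only if the summand has mean zero and lies in the normal domain of attraction. A tail index of $5/3$ excludes this.

## 7 Discussion

The statements first printed by Lyu and Wang (2026a) cannot be proved verbatim. Theorems 1 and 2 retain all their conclusions, with one repair for each example in Section 2. They need no bound on cluster sizes and no restriction on the parameter space.

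The proof relies on two features of the problem. Known, independent assignment makes the effect of prediction error exactly centered. An affine score makes both sides of the trace inequality grow linearly in the estimation error, with slopes of different orders. Covariate-adaptive randomization and nonlinear links remove these features and are not covered here.

# Supplementary Material

## A Three elementary facts

Let $\mathcal D_i=(Z_i,N_i,S_i)$. By Assumptions 2 and 3, the law of $V_i$ given $\mathcal D_i$ is its law given $N_i$. In particular, the records have a common marginal law given $\mathcal D_i$. Let $\mathcal F_i$ be generated by $(N_i,S_i,V_i)$, the complete data of all other clusters, and the auxiliary randomness.

**Fact 1 (Centering).** *If $\mathbf v$ is $\mathcal F_i$-measurable and $\mathbf H_i\mathbf v$ is integrable, then $E(\mathbf H_i\mathbf v\mid\mathcal F_i)=0$.*

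Indeed, $\mathbf H_i\mathbf v$ is linear in the $\tilde D_{ij}$, with $\mathcal F_i$-measurable coefficients. The $\tilde D_{ij}$ are centered and independent of $\mathcal F_i$.

**Fact 2 (Second moments).** *If $v_{jk}=f_j(Z_i,V_{ik})$ for fixed functions $f_j$, then $E|\mathbf H_i\mathbf v|^2\le LJp\sum_jE(\kappa_i^2v_{j1}^2)$.*

To see this, put $w_{jk}=S_{ijk}/N_{ij}$, with $0/0=0$. Then $\sum_kw_{jk}\le1$ and $|\mathbf S_i\mathbf v|^2=\sum_{j,k}w_{jk}v_{jk}^2$. The entries of $\tilde{\mathbf D}_i$ lie in $[-1,1]$, so $\|\mathbf S_i\tilde{\mathbf D}_i\|^2\le Jp$. Therefore
$$|\mathbf H_i\mathbf v|^2\le LJp\,\kappa_i^2\sum_{j,k}w_{jk}v_{jk}^2 .$$
Now condition on $\mathcal D_i$. This fixes $\kappa_i$ and the weights, and gives $v_{j1},v_{j2},\dots$ a common law.

By Fact 2 and Assumption 4, $A_i$ and $\psi_i(\Delta,g)$ are square-integrable for admissible $g$.

**Fact 3 (Completing the square).** *If $C\succeq0$ and $u$ lies in the range of $C$, then*
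$$u^\top C^+u=\max_\lambda\,(2\lambda^\top u-\lambda^\top C\lambda),\qquad |u|^2\le(u^\top C^+u)\operatorname{tr}C .$$

Both statements are immediate on diagonalizing $C$.

## B Proofs

### B.1 Proof for Theorem 1

Parts I, II, III and V hold for any $L$. Write $\psi_i=\psi_i(\Delta,\underline g)$, $\Omega=\Omega(\underline g)$ and $\xi=U(\Delta)$.

**Part I (Mean of the estimating function).** Split the residual $Y_{ijk}-\tilde D_{ij}^\top\Delta-\underline g_j(X_{ik})$ as
$$\big\{Y_{ijk}(0)+(ED_{ij})^\top\Delta-\underline g_j(X_{ik})\big\}+\big\{Y_{ijk}-Y_{ijk}(0)-D_{ij}^\top\Delta\big\}.$$
The first term is $\mathcal F_i$-measurable, so by Fact 1 it contributes nothing to $E\psi_i$. The second has mean $b_{ij}$ given $\mathcal D_i$, and $\mathbf H_i$ is a function of $\mathcal D_i$. Hence $E\psi_i=\eta$.

**Part II (Effect of cross-fitting).** For $i\in B_m$, put
$$\delta_i=\hat\psi_i(\Delta)-\psi_i=\mathbf H_i\{\mathbf G_i(\underline g)-\mathbf G_i(\hat g^{(m)})\}.$$
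Apply Fact 2 conditionally on $\hat g^{(m)}$, which is independent of cluster $i$. Assumption 4 then gives $\sum_iE|\delta_i|^2=o(I)$.

Since $\hat g^{(m)}$ is $\mathcal F_i$-measurable, Fact 1 gives $E(\delta_i\mid\mathcal F_i)=0$. For any other $i'\in B_m$, the vector $\delta_{i'}$ is $\mathcal F_i$-measurable. So the $\delta_i$ within a fold are orthogonal, and
$$E\Big|\sum_i\delta_i\Big|^2\le M\sum_mE\Big|\sum_{i\in B_m}\delta_i\Big|^2=M\sum_iE|\delta_i|^2=o(I).$$
By Markov's inequality,
$$\xi=I^{-1/2}\sum_i\psi_i+o_p(1),\qquad I^{-1}\sum_i|\delta_i|^2=o_p(1). \tag{3}$$

**Part III (The matrix $C$).** We have the exact identities
$$\hat\psi_i(\beta)=\psi_i+\delta_i-A_i(\beta-\Delta),\qquad U(\beta)=\xi-\bar A\sqrt I(\beta-\Delta), \tag{4}$$
and $\bar A\xrightarrow{p}A$. Put $s^2=I^{-1}\sum_i|\psi_i|^2=O_p(1)$ and $r(\beta)^2=I^{-1}\sum_i|\hat\psi_i(\beta)-\psi_i|^2$. By (3), (4) and the triangle inequality,
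$$r(\beta)\le o_p(1)+O_p(1)|\beta-\Delta|,$$
with random coefficients that do not depend on $\beta$. Since $\{\operatorname{tr}C(\beta)\}^{1/2}\le s+r(\beta)$, there is an $R=O_p(1)$ such that
$$\{\operatorname{tr}C(\beta)\}^{1/2}\le R\,(1+|\beta-\Delta|)\quad\text{for all }\beta. \tag{5}$$
By Cauchy–Schwarz, $\|C(\beta)-I^{-1}\sum_i\psi_i\psi_i^\top\|\le r(\beta)\{r(\beta)+2s\}$. Hence
$$C(\beta_I)\xrightarrow{p}\Omega\quad\text{for every random sequence }\beta_I\xrightarrow{p}\Delta. \tag{6}$$

**Part IV (Limit distribution).** When $L=1$, (4) gives $\sqrt I(\hat\beta-\Delta)=\bar A^{-1}\xi$ with probability tending to one.

If $\eta=0$, then $\xi\xrightarrow{d}N(0,\Omega)$ by Part I, (3) and the central limit theorem. Slutsky's theorem and (6) now give (a).

If $\eta\ne0$, then $\xi/\sqrt I\xrightarrow{p}\eta$, so $\hat\beta\xrightarrow{p}\Delta+A^{-1}\eta$. Also $C(\hat\beta)=O_p(1)$ by (5). This gives (b).

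**Part V (Optimal adjustment).** Average (2) given $Z_i$, center, and compare with (1). This gives $\tilde D_{ij}^\top\beta=\tilde D_{ij}^\top\Delta$. So by (2) and Assumption 3, the vector $\boldsymbol\epsilon=\mathbf Y_i-\tilde{\mathbf D}_i\Delta-\mathbf G_i(g_0)$ satisfies
$$E(\epsilon_{jk}\mid\mathcal D_i,X_{ik},X_{ik'})=0 .$$
In particular, $g_0$ is admissible by Jensen's inequality.

Each entry of $\mathbf e=\mathbf G_i(g_0)-\mathbf G_i(g)$ is a function of a single $X_{ik'}$, so $E(\boldsymbol\epsilon\mathbf e^\top\mid\mathcal D_i)=0$. Since $\psi_i(\Delta,g)=\mathbf H_i\boldsymbol\epsilon+\mathbf H_i\mathbf e$, it follows that
$$\Omega(g)=\Omega(g_0)+E(\mathbf H_i\mathbf e\mathbf e^\top\mathbf H_i^\top)\succeq\Omega(g_0). \tag{7}$$
This gives (c). ∎

### B.2 Proof for Theorem 2

As above, $\xi\xrightarrow{d}N(0,\Omega)$. With (6), this gives $T(\Delta)=O_p(1)$. The range of $C(\beta)$ is the span of the $\hat\psi_i(\beta)$, so it contains $U(\beta)$ and Fact 3 applies. Write $\Sigma=\Sigma(\underline g)$.

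**Part I (Rate of convergence).** Let $\sigma$ be the smallest singular value of $\bar A$, which has a positive limit in probability. Put $K=R\,T(\Delta)^{1/2}=O_p(1)$. Take any $\beta=\Delta+h/\sqrt I$ with $T(\beta)\le T(\Delta)$. By (4), Fact 3 and (5),
$$\sigma|h|-|\xi|\le|U(\beta)|\le\{T(\beta)\operatorname{tr}C(\beta)\}^{1/2}\le K+\frac K{\sqrt I}\,|h| .$$
With probability tending to one, $K/\sqrt I<\sigma/2$. On that event, every such $h$ satisfies
$$|h|\le2(|\xi|+K)/\sigma=O_p(1).$$
By Fact 3, $T$ is a maximum of continuous functions, so it is lower semicontinuous (a property also used by Moreira et al., 2026). The set $\{T\le T(\Delta)\}$ is thus compact on this event, and $T$ attains its minimum there. The bound gives $\hat h=\sqrt I(\hat\beta_{\rm QIF}-\Delta)=O_p(1)$.

**Part II (Limit distribution).** Let $h_0=\Sigma A^\top\Omega^{-1}\xi$, so that $h_0\xrightarrow{d}N(0,\Sigma)$. For any random $h=O_p(1)$, (4) and (6) give
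$$\begin{aligned}
T(\Delta+h/\sqrt I)&=(\xi-Ah)^\top\Omega^{-1}(\xi-Ah)+o_p(1)\\
&=\xi^\top\Omega^{-1}\xi-h_0^\top\Sigma^{-1}h_0+(h-h_0)^\top\Sigma^{-1}(h-h_0)+o_p(1).
\end{aligned}$$
Use this at $\hat h$ and at $h_0$. Since $\hat h$ is a minimizer,
$$(\hat h-h_0)^\top\Sigma^{-1}(\hat h-h_0)\le o_p(1).$$
So $\hat h=h_0+o_p(1)$. The variance estimator is consistent by (6), and (a) follows.

**Part III (Variance comparisons).** By Fact 3, for every $x\in\mathbb R^p$,
$$x^\top\Sigma(g)^{-1}x=\max_\lambda\,\{2\lambda^\top Ax-\lambda^\top\Omega(g)\lambda\}.$$
For a subcollection of bases, $\mathbf H_i$ is replaced by $\Gamma\mathbf H_i$ for a fixed matrix $\Gamma$. This restricts $\lambda$ to the range of $\Gamma^\top$ and cannot raise the maximum. Replacing $g_0$ by $g$ cannot raise it either, by (7). Inversion reverses the order on positive definite matrices, which proves (b) and (c). ∎
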